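# Low-rank Bandits with Reactive Latent Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a recommender that offers $A$ items to $B$ users over $T$ steps. Users interact in mini-sessions of $\ell$ steps, during which rewards follow one of $C$ unknown classes, and only the user's identity is observed. Earlier analyses draw the class from a fixed mixture attached to the user. We let it depend arbitrarily on the past, and we determine the minimax regret against the best item for each user. For $\ell=1$ it is $\tilde\Theta(\min\{T,\sqrt{ABT}\})$ already with two classes, so low rank is of no use. For every fixed $\ell\ge2$ it is
$$\min\Big\{T,\ \sqrt{ABT},\ \sqrt{BT}+A^{2/9}T^{7/9},\ \sqrt{BT}+A^{1/2}T^{3/4}\Big\}.$$
The upper bound holds up to a polynomial in $C\log T$, with no separation, incoherence or gap condition. The lower bound holds up to an arbitrarily small power of $T$ and uses $O(\log T)$ classes. Thus two steps per session are necessary and sufficient for collaboration, and a third does not improve the rate. We also give a polynomial-time algorithm with regret of order $\sqrt{BT}+A^{1/5}T^{4/5}$.

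## 1 Introduction

Collaborative filtering rests on the idea that what a recommender learns from one user can be reused for others. With $A$ items and $B$ users, learning should then take about $A+B$ interactions instead of $AB$.

Gopalan, Maillard and Zaki (2016) gave a bandit model of this idea. There are $C$ latent classes, each with its own vector of mean rewards. A user arrives, adopts a class, and keeps it for a mini-session of $\ell$ recommendations. The motivating example is an account shared by several people. Their analysis assumes that users arrive i.i.d., that each user draws classes from a fixed mixture, that the classes are spectrally separated, and that $\ell\ge3$, so that a third-order tensor can be estimated.

Later work on low-rank bandits dropped the sessions and kept the stationarity. This leaves open whether sessions matter for anything beyond the tensor method. Stationarity is also doubtful for a shared account, since who logs in tomorrow may depend on what was recommended today. Our focus is therefore on *reactive* users, whose classes may depend on the whole past. We ask whether collaboration is still possible, how long sessions must be, and what it costs not to know the item features.

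**Contributions and overview of results.** We answer these questions for every fixed session length.

With $\ell=1$, no algorithm does essentially better than treating users separately, even when $C=2$ (Theorem 2). With $\ell\ge2$, the minimax regret is
$$\mathfrak r(A,B,T)=\min\Big\{T,\ \sqrt{ABT},\ \sqrt{BT}+A^{2/9}T^{7/9},\ \sqrt{BT}+A^{1/2}T^{3/4}\Big\},$$
up to the factors stated in the abstract (Theorems 3 and 4). Equivalently, the number of steps needed to reach average regret $\epsilon$ is about
$$\frac B{\epsilon^2}+\min\Big\{\frac{AB}{\epsilon^2},\ \frac A{\epsilon^{9/2}},\ \frac{A^2}{\epsilon^4}\Big\}.$$
The upper bound holds for any policy class $\Pi$, with $\log|\Pi|$ in place of $B$. It is thus a result on adversarial contextual bandits with *unknown* action embeddings.

The exponent $7/9$ can be explained informally. A feature of size $\epsilon$ with an unpredictable sign shows up only in the product of two rewards, so detecting it takes $\epsilon^{-4}$ sessions. Probing one item in $k$, whatever its reward, costs regret $A/(k\epsilon^4)$. Given the probes, we show that the other items can be learned in $Ak/\epsilon^4$ sessions of nearly optimal play. Requiring $A/(k\epsilon^4)\le\epsilon T$ and $Ak/\epsilon^4\le T$ gives $k=\epsilon^{-1/2}$ and $T=A\epsilon^{-9/2}$. The lower bound shows that this trade-off is forced, by hiding a feature along an induced matching of a Ruzsa–Szemerédi graph.

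## 2 Setup and notation

Write $[n]=\{1,\dots,n\}$. An unknown matrix $U\in[-1,1]^{A\times C}$, with rows $u_a$, is fixed in advance. There are $N$ sessions of $\ell$ steps, and $T=N\ell$.

At the start of session $n$, nature chooses a user $b_n\in[B]$ and a class $c_n\in[C]$. It may randomize, and it knows the algorithm and all earlier actions and rewards. Only $b_n$ is revealed. Put $r_n(a)=u_{a,c_n}$. At step $l\in[\ell]$ the learner plays $a_{n,l}$ and observes $Y_{n,l}\in\{-1,1\}$, whose mean given everything so far is $r_n(a_{n,l})$.

For a class $\Pi$ of maps from users to items, the regret is
$$\mathcal R_T(\Pi)=\max_{\pi\in\Pi}\sum_{n,l}\big(r_n(\pi(b_n))-r_n(a_{n,l})\big).$$
Let $\mathcal R^*_\ell$ be the minimax value of $\mathbb E\,\mathcal R_T(\Pi)$ when $\Pi$ contains all $A^B$ maps.

Throughout, $\ell$ is fixed, $T\ge3$, $2\le A\le T$ and $C\le T$, and the learner knows these numbers. We write $x\lesssim y$ if $x\le c_\ell(C\log T)^c\,y$, where $c$ is absolute and $c_\ell$ depends only on $\ell$. Norms are Euclidean unless marked. The restriction of a vector $y$ to an index set $I$ is $y(I)$. Ties are broken by fixed rules.

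We use three standard facts.

* Every finite subset of $\mathbb R^d$ has a *spanner*: at most $d$ linearly independent elements that generate all the others with coefficients in $[-1,1]$ (Awerbuch and Kleinberg, 2008).
* Suppose $v_1,\dots,v_m\in\mathbb R^d$ have norm at most $F$ and satisfy $v_j^\top(\lambda\,\mathrm{Id}+\sum_{i<j}v_iv_i^\top)^{-1}v_j\ge1$. Then each of them doubles the determinant, so
$$2^m\le\big(1+mF^2/(d\lambda)\big)^d.\tag{1}$$
* If $\mathrm{clip}$ denotes projection onto $[-1,1]$, then for all real $x$,
$$e^{\pm\mathrm{clip}(x)}\le1\pm x+2x^2.\tag{2}$$

## 3 Recovering item features: the Anchors subroutine

We make no attempt to recover $U$. Instead we express each item of a set $Q$ through a short list $I$ of *anchor* items, accurately enough for the sessions that occur.

**Reconstruction algorithm.** The subroutine follows a stream of vectors $y_n\in[-1,1]^A$. An *epoch* is a period during which $I$ is fixed. Summing over the current epoch, put
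$$\Sigma=\sum y_ny_n^\top,\qquad q_a(w)=\sum\big(y_n(a)-w^\top y_n(I)\big)^2.$$
The subroutine is given a symmetric estimate $\hat\Sigma$ of the entries of $\Sigma$ indexed by $I\cup\{a\}$, for each $a\in Q$. This yields an estimate $\hat q_a$ of $q_a$. The subscript $I$ denotes the $I\times I$ block.

> **Algorithm 1: Anchors$(Q,\tau)$**
>
> 1. Set $I=\emptyset$.
> 2. Start an epoch with $\hat\Sigma=0$, $P=\tau\,\mathrm{Id}$, and $w_a=0$ for all $a\in Q$.
> 3. After each session, update $\hat\Sigma$ and make two checks in order.
>    * (a) If $\hat\Sigma_I+\tau\,\mathrm{Id}\not\preceq4P$, refit: set $P=\hat\Sigma_I+\tau\,\mathrm{Id}$ and $w_a=\arg\min_{\|w\|\le1}\hat q_a(w)$ for all $a\in Q$.
>    * (b) If $\hat q_a(w_a)>200\tau$ for some $a\in Q$, add one such $a$ to $I$ and go to line 2.

**Reconstruction guarantee.** A *phase* is a period between consecutive updates of the state $(I,P,w)$. Let $D=\lceil C\log_2(1+T^3)\rceil$.

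**Lemma 1.** *Let $\epsilon\in[1/T,1]$ and $\tau\ge1$. Suppose that, as long as $|I|\le D$, every $a\in Q$ satisfies:*

*(E) $|z^\top(\hat\Sigma-\Sigma)z|\le\tau\|z\|^2/4$ for all $z$ supported on $I\cup\{a\}$;*

*(L) $q_a(w)\le\tau$ whenever $\|w\|\le1$ and $\|u_a-\sum_{i\in I}w_iu_i\|\le\epsilon$.*

*Then $|I|\le D$ always, and the number of phases is $\lesssim1$. For every phase, with sums running from the start of its epoch to the end of the phase,*
$$\max_{a\in Q}q_a(w_a)\lesssim\tau,\qquad \mathrm{tr}(P^{-1}\Sigma_I)\lesssim1,\qquad P\preceq\tfrac54(\Sigma_I+\tau\,\mathrm{Id}).\tag{3}$$

By convention, an update is skipped if it would exceed these bounds on $|I|$ or on the number of phases, or if $P$ would cease to be positive definite. This never happens under (E) and (L).

**Estimation of correlations.** Take $y_n=r_n$. Then (L) holds whenever $\tau\ge\epsilon^2N$. Playing a pair $(a,i)$ in the first two steps of a session gives $\mathbb E[Y_{n,1}Y_{n,2}\mid r_n]=r_n(a)r_n(i)$.

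Suppose each required pair is played with a known probability of at least $p$, and let $\hat\Sigma$ sum the importance-weighted products. Apply the inequality of Freedman (1975), with a union bound over pairs and time intervals. With probability $1-T^{-2}$, every entry has error $\lesssim\sqrt{N/p}+1/p$. Hence, for a large enough $\kappa\lesssim1$,
$$1/p\lesssim\epsilon^4N\quad\Longrightarrow\quad\text{(E) and (L) hold with }\tau=\kappa\epsilon^2N.\tag{4}$$

## 4 Playing with inexact features: robustness of exponential weights

Suppose that before session $n$ the learner holds features $f_{n,a}\in\mathbb R^d$, and that some linear form equals $1$ on all of them. Their misspecification is
$$\mu_n=\min_\theta\max_a|r_n(a)-f_{n,a}^\top\theta|.$$

Let $q_n$ be the law of $\pi(b_n)$ when $\pi\in\Pi$ has weight $\exp(\sum_{i<n}z_i(\pi(b_i)))$. With a fixed probability $p\ge1/2$, the learner plays $a_n\sim q_n$ and observes its reward $Y$. On the support of $q_n$, put
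$$S_n=\sum_aq_n(a)f_{n,a}f_{n,a}^\top,\qquad v_n(a)=f_{n,a}^\top S_n^\dagger f_{n,a},\qquad \hat y_n(a)=f_{n,a}^\top S_n^\dagger f_{n,a_n}Y/p,$$
with $\hat y_n=0$ if no such play was made. The scores are
$$z_n(a)=\mathrm{clip}(\eta\hat y_n(a))+\min\{2,\,5\eta^2v_n(a)\}.$$

**Lemma 2 (robustness).** *For $0<\eta\le1$,*
$$\mathbb E\max_{\pi\in\Pi}\sum_n\big(r_n(\pi(b_n))-\langle q_n,r_n\rangle\big)\le\frac{2\log|\Pi|+\mathbb E\sum_n\mu_n^2}\eta+60\,\eta dN.$$

Taking the standard basis of $\mathbb R^A$ as features gives $\mathcal R^*_\ell=O(\sqrt{ABT\log A})$ for every fixed $\ell$. Taking the features from Anchors gives our efficient algorithm.

**Theorem 1 (an efficient algorithm).** *For $\ell\ge2$ there is an explicit algorithm with*
$$\mathbb E\,\mathcal R_T(\Pi)\lesssim\sqrt{T\log|\Pi|}+A^{1/5}T^{4/5}.$$
*It runs in polynomial time when $\Pi$ contains all maps.*

## 5 Hiding item features: lower bounds

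With one step per session, nature can give an item a lasting advantage for half of the users while every observed reward is a fair coin.

**Theorem 2 (one step per session).** *Let $\ell=1$ and $C\ge2$.*

*(a) We have $\mathcal R_1^*\ge\frac3{16}\min\{T,\sqrt{ABT}\}$, even when users arrive i.i.d. uniformly.*

*(b) Let $A\ge128$ and $B=2^d$ with $d\ge2\log_2T+20$. There is a class $\Pi$ with $\log|\Pi|\le2d$ for which every algorithm has $\mathbb E\,\mathcal R_T(\Pi)\ge\frac1{32}\min\{T,\sqrt{AdT}\}$ on some stationary instance. In that instance users arrive i.i.d. and never change class.*

With two steps, playing such an item twice exposes it. Nature can respond by spreading the hidden feature over many items. It then activates the feature only for users to whom exactly one of these items is acceptable.

**Theorem 3 (any fixed session length).** *For every $\ell$ and $\alpha\in(0,1)$ there is a constant $c=c(\alpha,\ell)$ such that, whenever $C\ge c\log T$,*
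$$\mathcal R^*_\ell\ge c^{-1}T^{-\alpha}\,\mathfrak r(A,B,T).$$

## 6 Putting it together: the minimax regret

Theorem 1 pays to explore every item in pairs. To match Theorem 3, we do this for a random subset only. By minimax duality it suffices to give a strategy for each prior over nature's strategies.

Let $\mathcal F_n$ be the learner's information after seeing $b_n$, including its past coin flips, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. Set
$$\epsilon=\max\Big\{\sqrt{\log|\Pi|/N},\ \min\big\{(A/N)^{2/9},(A^2/N)^{1/4}\big\}\Big\},\qquad\tau=\kappa\epsilon^2N.$$
The factors $\kappa,\Lambda,m_0\lesssim1$ are fixed in Appendix E.

> **Algorithm 2: Probes and suspects** (session $n$)
>
> 1. **Forecast.** Let $\bar r_n=\mathbb E_nr_n$ and $\xi_n=r_n-\bar r_n$. A first copy of Anchors runs on all items, with stream $\bar r_n$ and $\hat\Sigma=\Sigma$. Call its anchors $I_0$ and its coefficients $\psi_a$. Put
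> $$\hat r_n(a)=\psi_a^\top\bar r_n(I_0),\qquad g_n(a)=\max\hat r_n-\hat r_n(a),\qquad\sigma_n(a)=\sqrt{\frac{\epsilon}{\epsilon+g_n(a)}}.$$
> Let $a_n^\dagger$ attain $\delta_n=\|\bar r_n-\hat r_n\|_\infty$.
> 2. **Probes.** Whenever the first copy starts a phase, form $Q$ from $\lfloor A\sqrt\epsilon\rfloor$ independent uniform items, and start a fresh second copy on $Q$ with stream $r_n$. Call its state $(I,P,w)$. A *stage* is a phase of a second copy. For $i\in Q$ put
> $$x_i=\big(\psi_i,\ P^{1/2}w_i/\sqrt N,\ 0\big)\in\mathbb R^d,\qquad d=|I_0|+|I|+C.$$
> Let the columns of $M_n$ be a spanner of $\{\sigma_n(i)x_i\}_{i\in Q}\cup\{\epsilon\mathbf e_1,\dots,\epsilon\mathbf e_d\}$. Let $Q_n$ be the set of probes it uses.
> 3. **Suspects.** Put $\nu_n(a,y)=\sigma_n(a)\|M_n^{-1}y\|_\infty/\Lambda$. For $h=2,4,8,\ldots\le2N$, item $a$ belongs to $G_{n,h}$ if some $y$ with $\|y\|\le\Lambda/\epsilon$ satisfies both of the following: $\nu_n(a,y)>\sqrt{m_0}$, and $\nu_j(a,y)>1$ in fewer than $h$ earlier sessions $j$ of the stage.
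> 4. **Local anchors.** View $\zeta_n(a)=\sigma_n(a)\xi_n(a)$ as vectors with inner product $\mathbb E_n[\zeta_n(a)\zeta_n(a')]$. Let $J_n$ index $\min\{C+1,\text{rank}\}$ of them with largest Gram determinant. Write the orthogonal decomposition
> $$\zeta_n(a)=\beta_{n,a}^\top\zeta_n(J_n)+\mathrm{res}_n(a).$$
> Let $a_n^\circ$ attain $\rho_n^2=\max_a\mathbb E_n\,\mathrm{res}_n(a)^2$. Put $H_n=I_0\cup Q_n\cup J_n\cup\{a_n^\dagger,a_n^\circ\}$.
> 5. **Play.** Choose one of the following lists uniformly, and then a uniform pair $(a,a')$ from it:
>    * the pairs $(a,a)$ with $a\in[A]$;
>    * the pairs with $a\in Q$ and $a'\in I\cup\{a\}$;
>    * the pairs in $H_n\times H_n$;
>    * for each $h$, a list of the pairs with $a\in G_{n,h}$ and $a'\in J_n\cup\{a\}$.
>
>    With probability $\min\{\sigma_n(a)^2,\sigma_n(a')^2\}$, accept the pair and play it in the first two steps. In all other steps, including when the list is empty, play a maximizer of $\hat r_n$.

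The acceptance rule keeps the forecast cost of exploration below $2\epsilon$ per session. In each session the probes represent all but a few items. The learner does not know which items these are. However, items that are often unrepresented are few, and items that are rarely unrepresented fall into short lists $G_{n,h}$.

**Main analytical result.**

**Theorem 4 (minimax regret).** *Let $\ell\ge2$. For every $\Pi$ there is a strategy that, against every $U$ and every reactive nature, satisfies*
$$\mathbb E\,\mathcal R_T(\Pi)\lesssim\sqrt{T\log|\Pi|}+\min\big\{A^{2/9}T^{7/9},\ A^{1/2}T^{3/4}\big\}.$$
*Together with Lemma 2 and Theorem 3, this gives, for $C\ge c(\alpha,\ell)\log T$,*
$$c(\alpha,\ell)^{-1}\,T^{-\alpha}\,\mathfrak r(A,B,T)\ \le\ \mathcal R_\ell^*\ \lesssim\ \mathfrak r(A,B,T).$$

**Discussion.** (1) Take $A=B$. With $\ell=1$, the regret is linear until $T\approx A^2$. With $\ell\ge2$, it is linear until $T\approx A$, then $A^{2/9}T^{7/9}$ until $T\approx A^{14/5}$, and $A\sqrt T$ afterwards.

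(2) A learner who knows $U$ has regret of order $\sqrt{BT}$. Unknown features therefore cost nothing extra, up to our factors, when $T\le\max\{B^{9/5}A^{-4/5},(B/A)^2\}$.

(3) The gap between one and two steps also occurs for stationary users when the benchmark is a policy class. Taking $A=d=\sqrt T$ in Theorem 2(b) forces linear regret for $\ell=1$. For $\ell=2$, Theorem 4 gives $\tilde O(T^{8/9})$.

(4) The result has limits. The optimal strategy comes from duality and is not efficient. We have not optimized the power of $C$, and Theorem 3 does not cover constant $C$. The benchmark is evaluated on the sessions that actually occurred, as is usual against adaptive adversaries.

**Related work.** Gopalan et al. (2016) obtain $\tilde O(C\sqrt{BT})$ in the stationary model, plus a term that depends on $A$, the spectral separation and the reward gaps. Theorem 1 follows their plan of feeding estimated features to a robust linear bandit.

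Stationary low-rank bandits without sessions have been studied extensively (for instance, Jain and Pal, 2023). When each user has a single class, Lee et al. (2023) and Lu and Zhang (2026) obtain regret of order $\sqrt{(A+B)T}$. For general rank $C$, Lee et al. obtain horizon exponent $(3C+1)/(3C+2)$. Jedra et al. (2024) obtain order $(A+B)^{3/4}\sqrt T$ for incoherent, well-conditioned matrices. We do not improve these square-root rates in their own settings. Theorem 2 shows that, without sessions, they cannot extend to reactive users.

Kwon et al. (2022) estimate the span of i.i.d. latent classes from two-step correlations and then work with a small set of core actions. Anchors is an online counterpart of that idea. Hazan et al. (2016) allow adversarial rewards in an unknown subspace, with full information. Eldowa et al. (2026) use two-point feedback to exploit a known similarity structure among arms.

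Several of our tools are borrowed:

* Lemma 2 combines Exp4 (Auer et al., 2002) with the bonus of Bartlett et al. (2008). See Neu and Olkhovskaya (2020) for misspecification in this setting.
* The Bayesian reduction follows Bubeck et al. (2015) and the minimax approach to calibration (Foster and Vohra, 1998).
* Inverse-gap sampling is due to Abe and Long (1999).
* The analysis of probes uses $\epsilon$-nets (Haussler and Welzl, 1987). The analysis of suspects uses the binning argument of Russo and Van Roy (2013), in the spirit of graph containers (Kleitman and Winston, 1982).
* Our hidden drift resembles the insider of Kyle (1985). An adversary that withdraws an arm's advantage once it is played often appears in Bacchiocchi et al. (2026).
* The induced matchings come from Behrend (1946) and Ruzsa and Szemerédi (1978).

## 7 Conclusion & Directions

We determined the minimax regret exponents of latent-class recommendation when users may react to the recommender. Collaboration requires two steps per session, and the cost of unknown item features is then $\min\{A^{2/9}T^{7/9},A^{1/2}T^{3/4}\}$. It remains to attain this rate in polynomial time, to find the exponent for a constant number of classes, and to treat sessions whose length grows with $T$.

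## Appendix A. Proof of Lemma 1

Let $G=\Sigma_I+\tau\,\mathrm{Id}$. Let $G'$ be its value at the last refit of the epoch, or at the start of the epoch if there was none. By (E),
$$\tfrac34G\preceq\hat\Sigma_I+\tau\,\mathrm{Id}\preceq\tfrac54G,\qquad|\hat q_a(w)-q_a(w)|\le\tau\quad\text{for }\|w\|\le1.$$
In particular $\frac34G'\preceq P\preceq\frac54G'$.

A refit occurs only if $G\not\preceq2G'$. Since $G\succeq G'$, the determinant has then doubled. So an epoch has at most $|I|\log_2(1+N)$ refits. When check (b) is made, $G\preceq\frac{16}3P\preceq7G'$.

Suppose $\|u_a-\sum_iw^*_iu_i\|\le\epsilon$ for some $w^*$ with $\|w^*\|\le1$. At the time defining $G'$ we had $q_a(w^*)\le\tau$, and hence $q_a(w_a)\le3\tau$. Therefore
$$(w_a-w^*)^\top G'(w_a-w^*)\le6\tau+2\tau+4\tau=12\tau.$$
At check (b) we then have $q_a(w_a)\le2\tau+2\cdot7\cdot12\tau$. Thus $\hat q_a(w_a)\le171\tau$, and $a$ is not added.

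A new anchor therefore admits no such $w^*$, which implies
$$u_a^\top\Big(\epsilon^2\mathrm{Id}+\sum_{i\in I}u_iu_i^\top\Big)^{-1}u_a>1.$$
By (1), $2^{|I|}\le(1+|I|/\epsilon^2)^C\le(1+T^3)^C$. By induction $|I|\le D$ always, and the bound on the number of phases follows.

Just before the last session of a phase, its state satisfies $\hat q_a(w_a)\le200\tau$ and $G\preceq\frac{16}3P$. One more session adds at most $(1+\sqrt D)^2$ to $q_a(w_a)$ and at most $D\,\mathrm{Id}$ to $\Sigma_I$. Since $P\succeq\frac34\mathrm{Id}$, this proves (3). ∎

## Appendix B. Proofs of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Condition on the past and on $(b_n,c_n)$, and drop the index $n$. The vector $\mathbb E\hat y$ is the $L^2(q)$ projection of $r$ onto the linear functions of the features. These functions include the constants. Hence $v(a)\ge1$, $\langle q,v\rangle\le d$ and $\langle q,\mathbb E\hat y\rangle=\langle q,r\rangle$. Moreover,
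$$\mathbb E\hat y(a)^2\le2v(a),\qquad|\mathbb E\hat y(a)-r(a)|\le\mu+\mu\sqrt{v(a)}\le2\mu\sqrt{v(a)}.$$

We claim that $\mathbb E\,e^{\eta r(a)-z(a)}\le e^{\mu^2}$. This is immediate if the second term of $z(a)$ equals $2$. Otherwise, (2) bounds the logarithm of the left side by
$$2\eta\mu\sqrt{v(a)}+4\eta^2v(a)-5\eta^2v(a)\le\mu^2.$$
Multiplying over sessions, summing over $\pi$ and applying Jensen's inequality gives
$$\mathbb E\max_\pi\sum_n\big(\eta r_n(\pi(b_n))-z_n(\pi(b_n))-\mu_n^2\big)\le\log|\Pi|.$$

The definition of the weights gives
$$\max_\pi\sum_nz_n(\pi(b_n))\le\log|\Pi|+\sum_n\log\langle q_n,e^{z_n}\rangle.$$
Since $e^x\le1+4x$ on $[0,2]$, (2) yields $\mathbb E\langle q,e^z\rangle\le1+\eta\langle q,r\rangle+(4+20e)\eta^2d$. Combining these three inequalities proves the lemma. ∎

**Proof of Theorem 1.** Let $\epsilon=\max\{\sqrt{\log|\Pi|/N},(A/N)^{1/5}\}$. We may assume $\epsilon\le1/2$, since otherwise the bound is trivial.

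Run Anchors on all items with stream $r_n$. With probability $\epsilon$, a session plays a uniform pair among those that Anchors requires. Otherwise it plays $a_n\sim q_n$ throughout, with $f_{n,a}=(1,w_a)$ and $\eta=\epsilon$. Since $A/\epsilon\le\epsilon^4N$, (4) applies.

Within a phase, $r_n(a)-w_a^\top r_n(I)$ is a linear form in $u_a-\sum_iw_{a,i}u_i\in\mathbb R^C$. A spanner of these vectors, together with (3), gives $\mathbb E\sum_n\mu_n^2\lesssim\epsilon^2N$. Exploration costs at most $2\epsilon T$, so Lemma 2 bounds the regret by $\lesssim\epsilon T$.

For the full class, the weights factorize over users. Each refit minimizes a quadratic over a ball, which takes polynomial time. ∎

## Appendix C. Proof of Theorem 2

Both reactive lower bounds use the following device. Give each user an independent uniform sign $s_b$. Let $\mathcal H_n$ contain $b_n$, the earlier observations, and the variables that define $U$. Put $\hat s_b=\mathbb E[s_b\mid\mathcal H_n]$.

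Nature declares session $n$ *active* or not on the basis of $\mathcal H_n$. In an active session with user $b$, it draws $\chi_n\in\{-1,1\}$ with mean $(s_b-\hat s_b)/2$. The signs affect the observations only through these draws.

**Lemma 3.** *Given $\mathcal H_n$, in an active session with user $b$, the sign $\chi_n$ is uniform and*
$$\mathbb E[\chi_n\mathbf 1\{s_b=1\}]=(1-\hat s_b^2)/4.$$
*The observations $\omega$ of the session change $\hat s_b$ by $\mathbb E[\chi_n\mid\omega](1-\hat s_b^2)/2$. They leave the other users' posteriors unchanged.*

*Proof.* The first two claims follow from $\mathbb P(s_b=1)=(1+\hat s_b)/2$. Also, $\mathbb E[s_b\mid\chi_n]=\hat s_b+\chi_n(1-\hat s_b^2)/2$, and $s_b$ is independent of $\omega$ given $\chi_n$. Finally, the likelihood factorizes over users. ∎

**Proof of (a).** Draw $a^*$ uniformly. Take classes $\chi=\pm1$ with $u_{a,\chi}=\chi\Delta\mathbf 1\{a=a^*\}$, where $\Delta=\min\{1,\sqrt{AB/T}\}$. Make every session active.

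By Lemma 3, every reward is a fair coin, whatever $a^*$ is. So the learner earns $0$ in expectation and plays $a^*$ an expected $T/A$ times. Each such play moves one of the martingales $\hat s_b$ by at most $\Delta/2$. Hence
$$\mathbb E\hat s_{b_n}^2\le\frac{T\Delta^2}{4AB}\le\frac14.$$
The policy that plays $a^*$ exactly for the users with $s_b=1$ therefore earns at least $3\Delta/16$ per step. ∎

**Proof of (b).** Identify users with $\mathbb F_2^d$ and put $\chi_f(b)=(-1)^{\langle f,b\rangle}$. Let $\Pi$ consist of the policies $\pi_{a,f}$ that play $a$ if $\chi_f(b)=1$, and $a+1\bmod A$ otherwise.

Let $\mathbb P_0$ be the law of play when all means are zero. Choose $a^*$ with at most $T/A$ expected plays under $\mathbb P_0$. Use the classes of part (a) with $\Delta^2=\min\{1,Ad/(64T)\}$. Draw $f$ uniformly and give user $b$ the class $\chi_f(b)$.

Stop at the $n_0$-th play of $a^*$, where $n_0=\lceil16T/A\rceil$. Let $L_f$ be the stopped likelihood ratio with respect to $\mathbb P_0$. Then $\mathbb E_0L_f^2\le e^{n_0\Delta^2}\le e\,2^{d/2}$.

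At time $t$, the increment of $\bar L=2^{-d}\sum_fL_f$ is at most $2^{-d}|\sum_fL_{f,t-1}\chi_f(b_t)|$ in absolute value. Since $b_t$ is uniform, Parseval's identity gives
$$\mathbb E_0(\bar L-1)^2\le eT2^{-d/2}\le2^{-8}.$$
So $a^*$ is played at least $n_0$ times with probability at most $1/16+1/16$. Its expected number of plays is at most $16T/A+T/8\le T/4$. The learner thus earns at most $\Delta T/4$, while $\pi_{a^*,f}$ earns at least $\Delta T/2$. ∎

## Appendix D. Proof of Theorem 3

Constants in this appendix depend on $\alpha$ and $\ell$.

By Behrend (1946), there are an odd $m$ and a set $\mathcal Z\subset\mathbb Z_m$ with
$$2\le m^{1-\alpha/2}\le|\mathcal Z|\le m/2,$$
such that $z+z''=2z'$ has only constant solutions in $\mathcal Z$.

An $A$-armed Bernoulli bandit with a uniformly random best arm forces regret $\Omega(\min\{n,\sqrt{An}\})$ in $n$ steps (Auer et al., 2002). With one user this gives $\Omega(\sqrt{AT})$. Giving each of $\min\{B,N\}$ users an independent two-armed problem uses two classes and gives $\Omega(\min\{T,\sqrt{BT}\})$.

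These bounds prove the theorem when $A$ or $B$ is bounded. We may therefore assume that both exceed a large constant. It remains to prove a lower bound of $\Omega(T^{1-\alpha}\Delta_0)$, where
$$\Delta_0=\min\big\{1,\ \sqrt{AB/T},\ (A/T)^{2/9},\ (A^2/T)^{1/4}\big\}.$$

**Parameters.** Put
$$K=\max\{1,\lfloor\log_m(T\Delta_0^4/A)\rfloor\},\quad X=m^K,\quad W=\lfloor A/X\rfloor,\quad\varphi=(|\mathcal Z|/m)^K.$$
Then $X\le\min\{A,B\}$, $X^2\Delta_0\le m^2$ and $\varphi\ge A^{-\alpha/2}$. Moreover,
$$T\Delta_0^2=O(XWB),\quad T\Delta_0^3=O(WB),\quad T\Delta_0^4=O(X^2W),\quad T\Delta_0^5=O(W).$$
Let $\Delta=\sqrt\varphi\,\Delta_0/(c_1\log^2T)$ and $B'=X\lfloor B/X\rfloor$. Define
$$\gamma=K\ell\Delta,\quad p_1=\frac{24\ell}{\varphi XW},\quad p_2=\frac{24\ell\gamma}W,\quad\vartheta=4\ell^2\Delta^2,\quad R=\lceil2+2\log A\rceil.$$
For large $c_1$, the estimates above give $\Delta\le1/4$, $R\vartheta\le1$, $p_1+p_2\le1/8$, and
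$$2NR^3\vartheta^2p_2\le1,\qquad2NR^4\vartheta^2p_1(1+Km)\le X,\qquad18N\ell^2\Delta^2(p_1+p_2)\le B'.\tag{5}$$

**Items and users.** Items are pairs $(y,i)\in\mathbb Z_m^K\times[W]$. Leftover items have mean $-1/2$ in every class. We use $B'$ users, arriving i.i.d. uniformly, with equally many of each *type* $x\in\mathbb Z_m^K$. The items acceptable to type $x$ are
$$S_x=\{(y,i):y_j-x_j\in\mathcal Z\text{ for all }j\}.$$

**The hidden set.** Independently, draw a uniform shift $w_v\in\mathbb Z_m$ for each string $v$ of length less than $K$, and a uniform $i_y\in[W]$ for each $y$. Define
$$S=\{(y,i_y):y_j=w_{y_{<j}}+2z_j\text{ with }z_j\in\mathcal Z,\text{ for all }j\}.$$
We also write $S$ for the variables that define this set. *Match* such an item to the type $x$ given by $x_j=w_{y_{<j}}+z_j$, and call the item $a_S(x)$.

A matched type satisfies $S\cap S_x=\{a_S(x)\}$. Indeed, suppose $(y',i')\in S\cap S_x$ agrees with $y$ before coordinate $j$. Then $y'_j-x_j=2z'_j-z_j\in\mathcal Z$, which forces $z_j'=z_j$.

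For $a=(y,i)\in S_x$, the event $\{a_S(x)=a\}$ prescribes $i_y$ and the $K$ shifts along $y$. Hence
$$\mathbb P(a_S(x)=a)=\frac1{XW},\qquad\mathbb P(x\text{ is matched})=\varphi,\qquad\mathbb P(a\in S)=\frac\varphi W.$$

**Classes.** There are $3mK=O(\log T)$ classes $(j,t,\chi)\in[K]\times\mathbb Z_m\times\{-1,0,1\}$. In such a class, the item $a=(y,i)$ has mean
$$-\tfrac12\mathbf 1\{y_j-t\notin\mathcal Z\}+\chi\Delta\mathbf 1\{a\in S\}.$$
A session of type $x$ uses the class $(j_n,x_{j_n},\chi_n)$, with $j_n$ uniform. For the analysis, we append $j_n$ to the history after the session. Let $\mathbb P_0$ be the law when $\chi_n\equiv0$. It does not depend on $S$.

Given the history and $b_n$, consider the following $\mathbb P_0$-probabilities for session $n$:

* $o_n$, of some play outside $S_x$;
* $p_n'$, of some play of $a_S(x)$, taken to be $0$ if $x$ is unmatched;
* $p_n''$, of some play in $S\setminus S_x$.

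The session is active if $x$ is matched, $o_n\le\gamma$, $p'_n\le p_1$ and $p_n''\le p_2$. Active sessions draw $\chi_n$ as in Lemma 3. The others use $\chi_n=0$.

**Step 1: the learner cannot locate $S$.** Fix a time. Let $L_S$ be the likelihood ratio of the history given $S$, relative to $\mathbb P_0$. Let $\bar L_{x,a}$ be its average over $S$ conditioned on $a_S(x)=a$. We show that
$$\mathbb E_0\max_{x,\ a\in S_x}\bar L_{x,a}\le3.\tag{6}$$

By Lemma 3, an active session multiplies $L_S$ by
$$\mathcal L=\frac12\sum_{\chi=\pm1}\ \prod_{l:\,a_{n,l}\in S}\Big(1+\frac{\chi\Delta Y_{n,l}}{1+\mu_lY_{n,l}}\Big),$$
where $\mu_l\in\{0,-1/2\}$ is the mean under $\mathbb P_0$. Odd powers of $\Delta$ cancel, so $|\mathcal L-1|\le\cosh(2\ell\Delta)-1\le\vartheta$. An inactive session has $\mathcal L=1$.

Fix copies $S^1,\dots,S^R$ with session factors $\mathcal L_1,\dots,\mathcal L_R$, and condition on the history and $b_n$. Suppose copy $i$ is active and no earlier active copy has the same matched item. Then define $\mathcal L_i'$ by the formula above, with $S$ replaced by $\{a_{S^i}(x)\}$. Otherwise put $\mathcal L_i'=1$.

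Each $\mathcal L_i$ and each $\mathcal L'_i$ has mean $1$. So does $\prod_i\mathcal L_i'$, because it is the likelihood ratio of a session in which distinct items receive independent signs. The two families of factors coincide outside an event of probability at most
$$Rp_2+p_1\sum_{i<i'}\mathbf 1\{a_{S^i}(x)=a_{S^{i'}}(x)\}.$$
If all $|d_i|\le\vartheta$, then $|\prod_i(1+d_i)-1-\sum_id_i|\le(R\vartheta)^2$. Hence $\mathbb E_0\prod_i\mathcal L_i$ exceeds $1$ by at most $2(R\vartheta)^2$ times that probability.

Let $Z_{ii'}$ count the types matched to the same item by copies $i$ and $i'$. Averaging over $x$ and iterating over sessions gives
$$\mathbb E_0\prod_iL_{S^i}\le\exp\Big(2N(R\vartheta)^2\Big[Rp_2+\frac{p_1}X\sum_{i<i'}Z_{ii'}\Big]\Big).$$
Now draw the copies independently, conditioned on $a_S(x)=a$ for a fixed pair $(x,a)$. By (5) and convexity,
$$\mathbb E_0\bar L_{x,a}^R\le e\cdot\mathbb E\,e^{\lambda Z_{12}},\qquad\lambda=\frac1{1+Km}.$$

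Grow a tree from the empty string. A node $v$ of length less than $K$ has the children $(v,w_v+2z)$, $z\in\mathcal Z$, if the two copies have the same shift at $v$. Otherwise it has no children. Then $Z_{12}$ is at most the number of nodes at depth $K$.

Off the conditioned path, shifts agree independently with probability $1/m$. So $Z_{12}$ is at most $1$ plus a sum of at most $Km$ independent generation sizes of a branching process. Each generation size $Z$ satisfies $\mathbb Ee^{\lambda Z}\le e^\lambda$. This follows by induction from
$$1+\frac{e^{|\mathcal Z|\lambda}-1}m\le1+\frac{2|\mathcal Z|\lambda}m\le e^\lambda.$$
Thus $\mathbb E_0\bar L_{x,a}^R\le e^2$. There are at most $A^2$ pairs $(x,a)$, so the left side of (6) is at most $(e^2A^2)^{1/R}\le e$.

**Step 2: many sessions are active.** The event $\{a\in S\}$ is a disjoint union of events $\{a_S(x)=a\}$. So (6) gives, under the true law,
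$$\mathbb E\,p_n'\le\frac{3\ell}{XW},\qquad\mathbb E\big[p_n''\mathbf 1\{o_n\le\gamma\}\big]\le\frac{3\ell\gamma\varphi}W.$$
Markov's inequality then yields
$$\mathbb P(n\text{ is active})+\mathbb P(o_n>\gamma)\ge\varphi-\varphi/8-\varphi/8=3\varphi/4.$$

**Step 3: regret.** An active session contains a play in $S$ with probability at most $p_1+p_2$, since it evolves as under $\mathbb P_0$ until the first such play. Without such a play, $\mathbb E[\chi_n\mid\omega]=0$. In all cases, $|\mathbb E[\chi_n\mid\omega]|\le\ell\,\mathrm{artanh}(2\Delta)\le3\ell\Delta$. Lemma 3 and (5) give
$$\mathbb E\hat s_{b_n}^2\le\frac{N\varphi}{B'}\cdot\frac94\ell^2\Delta^2(p_1+p_2)\le\frac\varphi8.$$

Let $\pi$ play $a_S(x)$ for matched users with $s_b=1$, and an item of $S_x$ other than $a_S(x)$ for everyone else.

In an active session, $\pi$ earns $\ell\Delta(1-\hat s_b^2)/4$ in expectation, and the learner earns at most $\ell\Delta/8$. In an inactive session, $\pi$ earns $0$ and the learner earns at most $0$.

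If $o_n>\gamma$, the session is inactive and the first play outside $S_x$ is independent of $j_n$. The learner then loses at least $\gamma/(2K)=\ell\Delta/2$ in expectation. The expected regret of session $n$ is therefore at least
$$\ell\Delta\Big(\tfrac12\mathbb P(o_n>\gamma)+\tfrac18\mathbb P(n\text{ is active})-\tfrac\varphi{32}\Big)\ge\frac{\ell\Delta\varphi}{16}.$$
The total is $\Omega(T\Delta_0\varphi^{3/2}/\log^2T)=\Omega(T^{1-\alpha}\Delta_0)$. ∎

## Appendix E. Proof of Theorem 4

The learner has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayes regret for every finitely supported prior on $U$ and nature's strategy.

Rounding $U$ to multiples of $T^{-2}$ changes the law of play by at most $1/T$ in total variation, and the expected regret by $O(1)$. So we assume that $U$ lies on this grid. Each row is then described by $\lesssim1$ bits.

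We may assume $\epsilon\le1$. Put $k=\min\{A,\epsilon^{-1/2}\}$. The choice of $\epsilon$ gives
$$Ak\le\epsilon^4N,\qquad\log|\Pi|\le\epsilon^2N.\tag{7}$$
Let $p_n(a,a')$ be the probability that the pair $(a,a')$ is chosen and accepted. Since $g_n\le2\sqrt D$, a pair in a list of length $s$ satisfies
$$p_n(a,a')\gtrsim\min\{\sigma_n(a)^2,\sigma_n(a')^2\}/s\gtrsim\epsilon/s.\tag{8}$$
Note also that $|H_n|\lesssim1$. All claims below hold together outside an event of probability $\lesssim T^{-2}$, which contributes $\lesssim1$ to the regret.

### E.1 A calibration inequality

Let $\Gamma_n=\mathbb E_n\xi_n\xi_n^\top$. A *test* is a sequence of $\mathcal F_n$-measurable weights $t_n$ on items and on pairs. Its score and variance are
$$\mathsf S_n=\sum_at_n(a)\xi_n(a)+\sum_{a,a'}t_n(a,a')\big(\xi_n(a)\xi_n(a')-\Gamma_n(a,a')\big),$$
$$\mathsf V_n=\sum_a\frac{t_n(a)^2}{p_n(a,a)}+\sum_{a,a'}\frac{t_n(a,a')^2}{p_n(a,a')}.$$

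**Lemma 4.** *Fix a finite family $\mathcal T$ of tests and $\eta>0$. With probability at least $1-2T^{-2}$, every test in $\mathcal T$ satisfies*
$$\sum_n\mathsf S_n\le200\,\eta\sum_n\mathsf V_n+\frac{2\log(T^2|\mathcal T|)}\eta.$$

*Proof.* Suppose $(a,a')$ is accepted and yields rewards $Y,Y'$. Put $\tilde Y=Y-\bar r_n(a)$, $\tilde Y'=Y'-\bar r_n(a')$ and
$$X_n=\frac{\mathbf 1\{a=a'\}\,t_n(a)\tilde Y+t_n(a,a')\big(\tilde Y\tilde Y'-\Gamma_n(a,a')\big)}{p_n(a,a')}.$$
Put $X_n=0$ if no pair is accepted.

Given $\mathcal F_n$, $U$ and nature's choices so far, $X_n$ has mean $\mathsf S_n$ and second moment at most $50\mathsf V_n$. Given $\mathcal F_n$ alone, it has mean $0$. Let $Z_n=\mathrm{clip}(\eta X_n)$. By (2), the processes
$$\exp\sum_n\big(\eta\mathsf S_n-Z_n-100\eta^2\mathsf V_n\big)\qquad\text{and}\qquad\exp\sum_n\big(Z_n-100\eta^2\mathsf V_n\big)$$
are supermartingales for these two filtrations respectively. Apply Markov's inequality to each, take a union bound over $\mathcal T$, and add the resulting inequalities. ∎

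Below, a test is often defined from $\mathcal F_n$ together with some hidden data. The family $\mathcal T$ then ranges over all possible values of those data, with weight zero wherever the definition does not apply. We use the inequality at the true value.

### E.2 Analysis of Algorithm 2

**Step 1: Lemma 1 applies to both copies.** If $Q\ne\emptyset$, then $|Q|/\epsilon\le Ak\le\epsilon^4N$. So (8) and (4) cover the second copy.

For the first copy, (E) is trivial. To check (L), fix a time interval and a vector $z$ with $\|z\|\le3$. Assume $z$ has at most $D+1$ nonzero entries, all multiples of $\epsilon/(D+1)$. These choices take $\lesssim1$ bits.

On the interval, use the test $t_n=-(z^\top\bar r_n)z$. Then
$$\mathsf S_n\ge\tfrac12(z^\top\bar r_n)^2-\tfrac12(z^\top r_n)^2,\qquad\mathsf V_n\lesssim(z^\top\bar r_n)^2A/\epsilon.$$
Choose $\eta\gtrsim\epsilon/A$ small enough that $200\eta\mathsf V_n\le(z^\top\bar r_n)^2/4$. Lemma 4 gives
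$$\sum(z^\top\bar r_n)^2\lesssim\sum(z^\top r_n)^2+A/\epsilon.$$
Rounding a general $z$ to the grid changes each inner product by at most $\epsilon$, and $A/\epsilon\le\epsilon^2N$ by (7). So (L) holds for a large enough $\kappa\lesssim1$, which we now fix.

**Step 2: $\sum_n\delta_n^2\lesssim\epsilon^2N$.** Fix a phase of the first copy and put $f_n=\bar r_n-\hat r_n$. By (3), $\sum_nf_n(a)^2\lesssim\epsilon^2N$ for each $a$. We must move the maximum over $a$ inside the sum.

Put $\tilde u_a=u_a-\sum_i\psi_{a,i}u_i$ and $\tilde\xi_n(a)=\xi_n(a)-\psi_a^\top\xi_n(I_0)$. Then $f_n(a)=\tilde u_{a,c_n}-\tilde\xi_n(a)$.

Split the items into layers by repeatedly removing a spanner of the remaining vectors $\tilde u_a$. If all of them vanish, remove a single item. Each layer has at most $C$ items. Sessions with $a_n^\dagger$ in the first layer therefore contribute $\lesssim\epsilon^2N$.

Suppose $a=a_n^\dagger$ lies in a layer with index in $(h,2h]$, where $h\le A$ is a power of two. Averaging its representations in the first $h$ layers gives $\tilde u_a=\sum_i\lambda_i\tilde u_i$, with at most $Ch$ terms and $|\lambda_i|\le1/h$. On these sessions, use the test whose score is
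$$\mathsf S_n=-f_n(a)\Big(\tilde\xi_n(a)-\sum_i\lambda_i\tilde\xi_n(i)\Big)=f_n(a)\Big(f_n(a)-\sum_i\lambda_if_n(i)\Big).$$
With $i$ ranging over the first $h$ layers,
$$\mathsf S_n\ge\frac{\delta_n^2}2-\frac C{2h}\sum_if_n(i)^2.$$

The weights are $\lesssim\delta_n$ on $H_n$, and at most $\delta_n/h$ on at most $Ch$ other items. By (8), $\mathsf V_n\lesssim\delta_n^2A/(h\epsilon)$. The hidden data are the phase number, the first $2h$ layers with their rows, and the rows of $I_0$. They take $\lesssim h$ bits.

Choose $\eta\gtrsim h\epsilon/A$ so that $200\eta\mathsf V_n\le\delta_n^2/4$. By Lemma 4, these sessions contribute $\lesssim\epsilon^2N+A/\epsilon$. Summing over $h$ and over phases proves the claim.

**Step 3: $\sum_n\rho_n^2\lesssim\epsilon^2N$.** Maximality of $J_n$ gives $\|\beta_{n,a}\|_\infty\le1$.

If $\rho_n>0$, the set $J=J_n\cup\{a_n^\circ\}$ has $C+2$ items. By Cramer's rule and maximality, each diagonal entry of its inverse Gram matrix is at most $\rho_n^{-2}$. So the Gram matrix has smallest eigenvalue at least $\rho_n^2/(C+2)$.

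The $C+2$ vectors $\sigma_n(j)(u_j,\bar r_n(j))\in\mathbb R^{C+1}$, $j\in J$, satisfy a linear relation with a unit coefficient vector $z$. Then $z^\top\zeta_n(J)=0$. The test $t_n(j,j')=-z_jz_{j'}\sigma_n(j)\sigma_n(j')$ therefore has
$$\mathsf S_n\ge\rho_n^2/(C+2),\qquad\mathsf V_n\lesssim1.$$
Its hidden datum is $U$, which takes $\lesssim A$ bits. Lemma 4 with $\eta=\sqrt{A/N}$ gives $\sum_n\rho_n^2\lesssim\sqrt{AN}\le\epsilon^2N$.

**Step 4: coordinates for all items.** Fix a stage. We construct vectors $\phi_a\in\mathbb R^d$ that are linear in $(\psi_a,u_a)$ and determined by $U$ and the learner's state. Together with suitable vectors $\theta_n$, they will satisfy
$$r_n(a)-\hat r_n(a)=\phi_a^\top\theta_n,\qquad\sum_n\|\theta_n\|^2\lesssim N,\tag{9}$$
$$\|\phi_a\|\le\Lambda/\epsilon\ \text{ for all }a,\qquad\|\phi_i-x_i\|_1\le(\Lambda-1)\epsilon\ \text{ for }i\in Q.\tag{10}$$

Add to $Q$ the $C$ artificial items with rows $\epsilon\mathbf e_c$ and coefficients $w=0$. For $j$ in the enlarged set, put $e_n(j)=u_{j,c_n}-w_j^\top r_n(I)$. By (3), $\sum e_n(j)^2\lesssim\epsilon^2N$, where the sum runs from the start of the epoch to the end of the stage.

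Let $\mathcal J$ be a spanner of the rows of the enlarged set, and write $u_a=\sum_{j\in\mathcal J}\mu_{a,j}u_j$. Then $\|\mu_i\|_\infty\le1$ for probes, and $\|\mu_a\|_\infty\le C/\epsilon$ for all items. Define
$$\phi_a=\Big(\psi_a,\ \tfrac1{\sqrt N}P^{1/2}\textstyle\sum_j\mu_{a,j}w_j,\ \epsilon\mu_a\Big),\qquad\theta_n=\Big(-\bar r_n(I_0),\ \sqrt NP^{-1/2}r_n(I),\ e_n(\mathcal J)/\epsilon\Big).$$
The identity in (9) follows by expanding the inner product. The bound in (9), and $\|\phi_a\|\lesssim1/\epsilon$, follow from (3).

For a probe $i$, the vector $z=\sum_j\mu_{i,j}w_j-w_i$ has $\|z\|\le C+1$ and satisfies $z^\top r_n(I)=e_n(i)-\sum_j\mu_{i,j}e_n(j)$. The last inequality in (3) gives $z^\top Pz\lesssim\epsilon^2N$. Hence $\|\phi_i-x_i\|_1\lesssim\epsilon$. This proves (10) for a deterministic $\Lambda\lesssim1$, which we now fix.

**Step 5: outliers and suspects are few.** Call $a$ an *outlier* in session $n$ if $\nu_n(a,\phi_a)>1$. Call it a *strong outlier* if $\nu_n(a,\phi_a)>\sqrt{m_0}$.

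The spanner property gives $\|M_n^{-1}y\|_\infty\le\|y\|_1/\epsilon$ for all $y$, and $\sigma_n(i)\|M_n^{-1}x_i\|_\infty\le1$ for probes. By (10), no probe is an outlier.

The outliers of a session form a union of $d$ sets of the form
$$\big\{a:\ \epsilon\big(z^\top(\psi_a,u_a)\big)^2>t-\psi_a^\top v\big\}$$
for some $z$, $t$ and $v$. These sets are cut out by quadratic inequalities in $(\psi_a,u_a)$. By Sauer's lemma, the logarithm of their number is $\lesssim1$.

This family of sets is fixed before $Q$ is drawn. If $Q\neq\emptyset$, it misses a given set of $s$ items with probability at most $e^{-s/(2k)}$. A union bound shows that **every session has $\lesssim k$ outliers**. If $Q=\emptyset$, then $k=A$ and this is trivial.

Let $F_h$ be the set of items whose number of outlier sessions in the stage lies in $[h/2,h)$. Then
$$|F_h|\lesssim Nk/h.\tag{11}$$
A strong outlier of session $n$ belongs to some $F_h$. The vector $y=\phi_a$ then shows that it belongs to $G_{n,h}$.

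Fix an integer $m_0\lesssim1$ with $2^{m_0}>(1+m_0\epsilon^{-4})^{2D+C}$. We claim that within a stage,
$$\sum_n|G_{n,h}|\le Ahm_0.\tag{12}$$
Fix $a$, and assign the sessions with $a\in G_{n,h}$, in order, to $h$ bins. The vector $y$ that certifies session $n$ has $\nu_j(a,y)>1$ in fewer than $h$ earlier sessions. So we can put $n$ in a bin containing none of those sessions.

Suppose a bin receives $m_0$ sessions, with certificates $y_1,\dots,y_{m_0}$. Let $v_j$ be the row of $\sigma_n(a)M_n^{-1}$ that attains the norm for $y_j$ in its session. Then
$$\|v_j\|^2\le d/\epsilon^2,\qquad|v_j^\top y_j|>\Lambda\sqrt{m_0},\qquad|v_i^\top y_j|\le\Lambda\ \text{ for }i<j.$$
Hence $y_j^\top(\epsilon^2\mathrm{Id}+\sum_{i<j}v_iv_i^\top)y_j\le m_0\Lambda^2$. By Cauchy–Schwarz, the hypothesis of (1) holds with $\lambda=\epsilon^2$. This contradicts the choice of $m_0$ and proves (12).

**Step 6: every item is represented by $H_n$.** We show that
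$$\zeta_n(a)=\lambda_{n,a}^\top\zeta_n(H_n)+\mathrm{err}_n(a),\qquad\sum_n\max_a\mathrm{err}_n(a)^2\lesssim\epsilon^2N,\tag{13}$$
where $\|\lambda_{n,a}\|_\infty\lesssim1$ and $\lambda_{n,a}$ is determined by $\mathcal F_n$ and $U$.

Suppose $a$ is not a strong outlier. Then $\sigma_n(a)\phi_a$ is a combination of the columns of $M_n$ with coefficients $\lesssim1$. Replace each column $\sigma_n(i)x_i$ by $\sigma_n(i)\phi_i$, and drop the columns $\epsilon\mathbf e_j$. By (10), this changes the vector by $\lesssim\epsilon$.

Taking the inner product with $\theta_n$ gives a representation through $Q_n$ with error $\lesssim\epsilon\|\theta_n\|+\delta_n$. By (9) and Step 2, the squares of these bounds sum to $\lesssim\epsilon^2N$.

For a strong outlier, use the coefficients $\beta_{n,a}$, so that the error is $\mathrm{res}_n(a)$. Fix the stage and $h$. The residual is a linear form in
$$\big(\sigma_n(a)u_a,\ \sigma_n(a)\bar r_n(a),\ \beta_{n,a}\big).$$
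Let $F'_n$ be a spanner of these vectors over $a\in F_h\cap G_{n,h}$. Then
$$\max_{a\in F_h\cap G_{n,h}}\mathrm{res}_n(a)^2\lesssim\sum_{a\in F'_n}\mathrm{res}_n(a)^2\le(2C+2)\rho_n^2+\mathsf S_n.$$
Here $\mathsf S_n$ is the sum, over $a\in F'_n$, of $\mathrm{res}_n(a)^2-\mathbb E_n\mathrm{res}_n(a)^2$, with $a$ held fixed inside $\mathbb E_n$.

This is the score of a test with $\lesssim1$ nonzero weights. Each weight is $\lesssim\sigma_n(a)\sigma_n(a')$ and sits on a pair from $H_n\times H_n$ or from the list for $G_{n,h}$. By (8), $\mathsf V_n\lesssim|G_{n,h}|$.

The hidden data are the stage number, the set $F_h$ and its rows. By (11), they take $\lesssim Nk/h$ bits. Lemma 4 with $\eta=\sqrt{Nk/A}/h$, together with (12) and (7), gives
$$\sum_n\mathsf S_n\lesssim\eta Ah+\frac{Nk}{\eta h}=2\sqrt{ANk}\le2\epsilon^2N.$$
Summing over $h$ and over stages, and using Step 3, proves (13).

**Step 7: regret.** Fix $\pi$ and write $a=\pi(b_n)$. Use the test with score $\mathsf S_n=\lambda_{n,a}^\top\zeta_n(H_n)/\sigma_n(a)$. By (8),
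$$\mathsf V_n\lesssim\sigma_n(a)^{-2}=(\epsilon+g_n(a))/\epsilon.$$
The test is indexed by $(\pi,U)$, which takes $\lesssim\log|\Pi|+A\lesssim\epsilon^2N$ bits. Choose $\eta\gtrsim\epsilon$ so that $200\eta\mathsf V_n\le(\epsilon+g_n(a))/2$. We also have
$$\xi_n(a)-\mathsf S_n=\frac{\mathrm{err}_n(a)}{\sigma_n(a)}\le\frac{\epsilon+g_n(a)}2+\frac{\mathrm{err}_n(a)^2}{2\epsilon}.$$
Lemma 4 and (13) now give, for all $\pi$ simultaneously,
$$\sum_n\big(\xi_n(\pi(b_n))-g_n(\pi(b_n))\big)\lesssim\epsilon N.\tag{14}$$

The actions of session $n$ are chosen from $\mathcal F_n$ and fresh coin flips, so $\mathbb E\,r_n(a_{n,l})=\mathbb E\,\bar r_n(a_{n,l})$. Therefore
$$\mathbb E\,\mathcal R_T(\Pi)\le\ell\,\mathbb E\max_\pi\sum_n\big(\xi_n(\pi(b_n))-g_n(\pi(b_n))\big)+\mathbb E\sum_{n,l}g_n(a_{n,l})+2\ell\,\mathbb E\sum_n\delta_n.$$
The first term is $\lesssim\epsilon N$ by (14). The second is at most $2\epsilon N$, because $\sigma_n(a)^2g_n(a)\le\epsilon$. The third is $\lesssim\epsilon N$ by Step 2 and Cauchy–Schwarz. Substituting the value of $\epsilon$ proves the theorem. ∎
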